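# Structural Path Following and Attitude Controllability of Bilinear Systems on $\mathbb{SE}(n)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A structurally controllable zero pattern on $\mathbb{SE}(n)$ can move a rigid body between any two poses. We ask what a pattern can do when the position of the body is prescribed at every instant. We treat driftless systems whose control matrices span the pattern. The answers depend on the distance layers of the pattern graph, measured from the vertex that carries the broken edges. First, for $0\le r\le n-1$, every smooth path with $r$ independent derivatives can be followed exactly if and only if there are at most $r+1$ layers and they contain all other vertices. Second, suppose that the graph is connected and the path has $n$ independent derivatives. Then the body can be steered between any two generic admissible attitudes, in arbitrarily short time and without leaving the path, if and only if the first layer with more than one vertex (if any) induces a connected subgraph. For $n\ge3$, obtaining both properties with $r=1$ takes exactly one more edge than structural controllability.

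## 1 Introduction

Structural control theory, which began with Lin [1], studies properties that are decided by the zero pattern of a model. For bilinear systems, graph criteria for controllability are known on several matrix groups [2, 3, 4]. Dilip and Athalye [5] treated the special Euclidean group. They represent the available rotations by solid edges and the available translations by broken edges. They prove that a pattern is structurally controllable if and only if its solid edges form a connected graph on $\{1,\dots,n\}$ and it has a broken edge. The sparsest such patterns are thus the spanning trees on $\{1,\dots,n\}$ with one broken edge added.

These criteria concern the endpoints of a motion. On $\mathbb{SE}(n)$ the state consists of a position and an attitude, and many tasks prescribe the position throughout. A controllable driftless system can follow any motion approximately by using fast oscillations [6]. Whether it can follow a path exactly, and what freedom it then retains, is not decided by the Lie algebra that it generates.

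### 1.1 Motivation and Contribution

Two of the sparsest patterns of [5] are classical objects. A solid path with the broken edge at one end gives the Frenet equations. A solid star with the broken edge at its center gives Bishop's equations [7]. Every regular curve has a Bishop frame, but not every regular curve has a Frenet frame. Hence patterns that are equally controllable and equally sparse can follow different paths.

The closest earlier work is by Nomoto and Nozawa [8], who studied the four tree types of frames in $\mathbb R^4$; see [9] for a Lorentzian version. They determined which types exist on all regular curves, and which exist on all curves with two independent derivatives. Our contributions are as follows.

- Theorem 3.1 decides the corresponding question for every dimension, every pattern and every order of regularity $r\le n-1$. Its proof builds on Bishop's parallel transport and on the use of Sard's theorem in [8].
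- Theorem 3.2, the main result, characterizes the connected patterns whose attitude remains controllable along a prescribed nondegenerate path. It is global and exact, for generic admissible end attitudes. We know of no earlier result of this kind. The criterion does not depend on the path.
- Section 4 finds the sparsest patterns with both properties. It also shows that minimum cost design, which is greedy in [5], becomes NP-hard when path following is required.

### 1.2 Organization

Section 2 states the problems and constructs a family of reduced systems. Section 3 contains the graph criteria, Section 4 treats sparsity, and Section 5 concludes. The auxiliary results are proved in the Appendix.

### 1.3 Notation

Smooth means $C^\infty$, $n\ge2$, and $[n]=\{1,\dots,n\}$. Matrix units are denoted by $E_{ij}$. For vectors $a,b$, the skew-symmetric map $a\wedge b$ is $y\mapsto\langle a,y\rangle b-\langle b,y\rangle a$. The reflection along a unit vector $y$ is $H_y$.

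## 2 Problem Statement and Preliminaries

### 2.1 Patterns and Lifts

As in [5], a pattern is a simple graph $\mathcal G$ on $[n+1]$. A solid edge $(i,j)$, with $i,j\le n$, stands for $E_{ij}-E_{ji}$. A broken edge $(i,n+1)$ stands for $E_{i(n+1)}$. These matrices span a subspace $\mathcal B_\Lambda$ of the Lie algebra of $\mathbb{SE}(n)$. We consider
$$\dot X=\Big(\sum_l u_l(t)B_l\Big)X,\qquad X=\begin{bmatrix}R&-Rp\\0&1\end{bmatrix},\tag{1}$$
and assume throughout that **the $B_l$ span $\mathcal B_\Lambda$**. This holds generically when there are at least as many inputs as edges.

The matrix $X$ converts world coordinates into body coordinates. The *position* is $p$, the *attitude* is $R\in\mathbb{SO}(n)$, and the rows $e_1,\dots,e_n$ of $R$ are the body axes. The blocks of $\dot XX^{-1}$ are $\dot RR^\top$ and $-R\dot p$. So (1) says that, for $i,j\in[n]$,
$$\omega_{ij}:=\langle\dot e_i,e_j\rangle=0\ \text{ if }(i,j)\notin\mathcal G,\qquad \langle e_i,\dot p\rangle=0\ \text{ if }(i,n+1)\notin\mathcal G.\tag{2}$$

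**Definition 2.1.** A *path* is a smooth map $\gamma$ from an interval to $\mathbb R^n$. It is *$r$-regular* if $\gamma',\dots,\gamma^{(r)}$ are linearly independent everywhere, and *nondegenerate* if it is $n$-regular. A *lift* of $\gamma$ is a smooth $R(\cdot)$ that satisfies (2) with $p=\gamma$.

Let $d(i)\le\infty$ be the distance from $i$ to $n+1$ in $\mathcal G$. Put
$$L_l=\{i\in[n]: d(i)=l\},\qquad h=\max_{i\in[n]} d(i).$$
If $\mathcal G$ is connected, let $k$ be the least $l$ with $|L_l|\ge2$. If there is no such $l$, put $k=n$.

**Lemma 2.1.** Every lift satisfies $\langle e_i,\gamma^{(m)}\rangle=0$ for $1\le m<d(i)$.

*Proof.* The case $m=1$ is in (2). If $m+1<d(i)$, every neighbor $j$ of $i$ has $d(j)>m$. By induction, $\langle e_i,\gamma^{(m+1)}\rangle=-\sum_j\omega_{ij}\langle e_j,\gamma^{(m)}\rangle=0$. ∎

### 2.2 Admissible Attitudes

For an $r$-regular path, apply Gram–Schmidt to the first $\min(r,n-1)$ derivatives. Complete the result to a smooth, positively oriented orthonormal frame $f_1,\dots,f_n$. With $f_0=0$,
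$$\dot f_m=-\kappa_{m-1}f_{m-1}+\kappa_mf_{m+1},\qquad\kappa_m\ne0\qquad(1\le m<r).\tag{3}$$
Write $F_m=\operatorname{span}(f_1,\dots,f_m)$ and $x_i=\langle e_i,f_{d(i)}\rangle$.

Let $\mathcal G$ be connected and $\gamma$ nondegenerate. An attitude is *admissible* at time $t$ if $e_i\perp F_{d(i)-1}(t)$ for all $i$. By Lemma 2.1, lifts take only admissible values. Admissibility forces $e_i=\pm f_{d(i)}$ for $d(i)<k$, and these signs are constant along a lift. Reversing an even number of axes preserves lifts, so we normalize these signs to be $+$.

**Definition 2.2.** A normalized admissible attitude is *generic* if $x_i\ne0$ whenever $d(i)<h$. The pattern is *attitude controllable along $\gamma$* if, for all $t_0<t_1$ and all generic attitudes $R_0$ at $t_0$ and $R_1$ at $t_1$, some lift on $[t_0,t_1]$ has $R(t_0)=R_0$ and $R(t_1)=R_1$.

By Lemma A.1, generic attitudes are open and dense among the normalized admissible ones.

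### 2.3 Problem Formulation

**Problem 1.** Which patterns lift every $r$-regular path?

**Problem 2.** Which connected patterns are attitude controllable along a nondegenerate path?

**Problem 3.** Which patterns achieve both with the fewest edges?

### 2.4 Preliminaries

Let $\mathcal G$ be connected and let $\gamma$ be at least $(h-1)$-regular. Give each $i\in[n]$ a *parent*, that is, a neighbor one step closer to $n+1$. Let $T_j$ consist of $j$ and its descendants, and put $n_j=|T_j|$. Call $j\in[n]$ *inner* if it has a child; then $d(j)<h$. Let $P_j$ be the orthogonal projection onto $V_j=\operatorname{span}\{e_i:i\in T_j\}$, and put
$$z_j=P_jf_{d(j)},\qquad w_j=P_j\dot f_{d(j)}.$$

A *stage* is a set $S$ of inner vertices whose parents all lie in $S\cup\{n+1\}$. Let $\partial S$ be the set of vertices of $[n]\setminus S$ with parent in $S\cup\{n+1\}$. Fix a sign $\sigma_i$ for each inner $i$, and consider the attitudes with
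$$V_j\perp F_{d(j)-1}\quad(j\in S\cup\partial S),\qquad \sigma_ix_i>0\quad(i\in S).\tag{4}$$
Let $M_S$ be their quotient by rotations within the spaces $V_j$, $j\in\partial S$. A *state* in $M_S$ thus records $e_i$ for $i\in S$ and the oriented space $V_j$ for $j\in\partial S$. In the coordinates $\langle e_i,f_m\rangle$, Lemma A.1(a) shows that $M_S$ is an analytic manifold independent of $t$. Note that $z_i=x_ie_i$ for $i\in S$.

Let $j\in\partial S$ be inner. By the same lemma, $\Sigma_j=\{z_j=0\}$ is empty or a closed submanifold of $M_S$ of codimension $n_j\ge2$. The space $M_{S\cup j}$ is a bundle over $M_S\setminus\Sigma_j$. Indeed $e_j=\sigma_jz_j/|z_j|$, and it remains to split $V_j\cap e_j^\perp$ among the children of $j$. The fiber is the compact connected space $\mathbb{SO}(n_j-1)/\prod_c\mathbb{SO}(n_c)$, where $c$ runs over these children.

The *reduced system* on $M_S$ moves all vectors by $\dot y=A_Sy$, where
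$$A_S=\sum_{i\in S}A_i+\sum_{(a,b)}u_{ab}\,z_a\wedge z_b,\qquad A_i=\frac{z_i\wedge w_i}{|z_i|^2}.\tag{5}$$
The second sum runs over the edges inside $L_k$. It is included only when $\gamma$ is nondegenerate and $S$ contains $S_0=\{i:d(i)<k\}$.

**Lemma 2.2.**

(a) Equation (5) defines a control system on $M_S$. Solutions in $M_{S\cup j}$ project to solutions in $M_S\setminus\Sigma_j$, and each of the latter lifts through any point above it.

(b) Let $S^*$ be the set of all inner vertices. Solutions in $M_{S^*}$ are lifts of $\gamma$. The zero-input solutions are exactly the lifts with values in $M_{S^*}$ that use only parent edges.

(c) If a lift uses only parent edges and $c$ has parent $q\le n$, then $x_q\omega_{qc}=\langle e_c,\dot f_{d(q)}\rangle$.

*Proof.* (a) The map $A_S$ depends only on the state, the time and the input. Let $j\in S\cup\partial S$ have parent $q$, and let $y\in V_j$. If $i\in S\setminus T_j$ is not an ancestor of $j$, then $A_iy=0$. If it is an ancestor, then $y\perp z_i$, and by (3) also $y\perp w_i$ unless $i=q$. Hence
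$$\sum_{i\in S\setminus T_j}A_iy=-\frac{\langle\dot f_{d(q)},y\rangle}{x_q}\,e_q,\tag{6}$$
read as $0$ if $q=n+1$.

The terms $A_iy$ with $i\in T_j$ lie in $V_j$. The input terms vanish on $y$ if $d(j)>k$, and are orthogonal to $F_{k-1}$ in any case. It follows that $\langle A_Sy,f_m\rangle+\langle y,\dot f_m\rangle=0$ for $m<d(j)$. The equations in (4) are independent, so they are preserved. The remaining claims hold because $A_j$ acts only inside $V_j$ and the fibers are compact.

(c) Differentiate $\langle e_c,f_{d(q)}\rangle=0$ and use Lemma 2.1.

(b) On $M_{S^*}$ we have $z_a=x_ae_a$ for all $a$, and $A_q=x_q^{-1}\sum_c\langle e_c,\dot f_{d(q)}\rangle\,e_q\wedge e_c$, summed over the children of $q$. Together with (4), this gives (2). The description of zero-input solutions follows from (c). ∎

## 3 Main Results

**Theorem 3.1.** Let $0\le r\le n-1$, and fix an interval with nonempty interior. Every $r$-regular path on it has a lift if and only if $h\le r+1$.

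*Proof.* Suppose $h\le r+1$. By Lemma A.2, some zero-input solution in $M_{S^*}$ exists on the whole interval. It is a lift by Lemma 2.2(b).

Conversely, suppose $d(i)\ge r+2$ for some $i$. We may assume that the interval contains $[0,1]$. Choose $t_l\downarrow0$ in $(0,1)$, and bump functions $\chi_l$ with disjoint supports in $(0,1)$ such that $\chi_l=1$ near $t_l$. Let $c_l$ run cyclically through a basis of $\mathbb R^{n-r}$. If $\epsilon_l>0$ decreases fast enough, then
$$\gamma(t)=\Big(t,t^2,\dots,t^r,\ \sum_l\epsilon_l\chi_l(t)(t-t_l)^{r+1}c_l\Big)$$
is smooth and $r$-regular. At $t_l$, its first $r+1$ derivatives span $\mathbb R^r\times\mathbb Rc_l$. In a lift, $e_i(t_l)$ would be orthogonal to this space by Lemma 2.1. By continuity, $e_i(0)$ would be orthogonal to all of $\mathbb R^n$, which is impossible. ∎

Thus all regular paths can be followed exactly when every vertex of $[n]$ has a broken edge or is adjacent to one that does. The types B, C, D, F of [8] have $h=2,3,3,4$. For these types, Theorem 3.1 recovers the existence and nonexistence results of [8] on the classes of regular and $2$-regular curves.

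**Theorem 3.2.** Let $\mathcal G$ be connected. The following are equivalent:

1. The pattern is attitude controllable along some nondegenerate path.
2. The pattern is attitude controllable along every nondegenerate path.
3. The layer $L_k$ induces a connected subgraph of $\mathcal G$.

*Proof.* If $k=n$, then the only generic attitude is the Frenet frame, which is a lift, and all three statements hold. Assume $k<n$. Clearly (2) implies (1).

$(1)\Rightarrow(3)$: Suppose that $C\ne L_k$ is a component of the subgraph induced by $L_k$. Along a lift, the axes in the layers $L_{k\pm1}$ are orthogonal to $f_k$. Hence, for $i\in C$,
$$\dot x_i=\sum_{j\in C}\omega_{ij}x_j+\kappa_k\langle e_i,f_{k+1}\rangle.$$
By skew-symmetry of $\omega$, the function $\mu=\sum_{i\in C}x_i^2$ satisfies
$$|\dot\mu|\le2|\kappa_k|\tag{7}$$
for every input. By Lemma A.1(b), at every time there are generic attitudes with $\mu<1/4$ and generic attitudes with $\mu>3/4$. These cannot be joined on an interval with $\int|\kappa_k|\,dt\le1/4$.

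$(3)\Rightarrow(2)$: Each generic attitude lies in $M_{S^*}$ for some choice of signs $\sigma$ with $\sigma_i=+$ on $S_0$. For fixed $\sigma$, Lemma A.7 joins any two states of $M_{S^*}$ on any interval, by an input that vanishes near the ends.

For each inner $j\notin S_0$, Lemma A.8 gives an arbitrarily short lift that reverses $\sigma_i$ exactly for the inner $i\in T_j$. These reversals generate all sign changes outside $S_0$, by induction from the bottom of the tree. Place the required reversals in disjoint intervals inside $(t_0,t_1)$, and fill the gaps using Lemma A.7. Near each junction both pieces solve (5) with zero input, so the resulting lift is smooth. ∎

Both criteria can be checked in linear time by graph search. Inequality (7) shows that the obstruction in Theorem 3.2 is a speed limit that larger inputs cannot overcome.

**Corollary 3.1.** Let $\mathcal G$ be connected and satisfy condition (3) of Theorem 3.2. Let $\gamma$ be a $T$-periodic, $(h-1)$-regular path whose first $n$ derivatives are independent at some time. Then $\gamma$ has a $T$-periodic lift.

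*Proof.* If $k=n$, use the Frenet frame. Otherwise choose a short interval $[t_0,t_1]$ on which $\gamma$ is nondegenerate, and take all $\sigma_i=+$. Lemma A.2 gives a zero-input solution in $M_{S^*}$ on $[t_1,t_0+T]$. Close it up on $[t_0,t_1]$ using Lemma A.7. ∎

**Example 3.1.** Let $n=3$ and $\Lambda=\{(1,2),(2,3),(1,4)\}$, the controllable example of [5]. Here $h=3$, so some regular path cannot be followed. Adding either $(2,4)$ or $(3,4)$ gives $h=2$, and then every regular path can be followed. Adding $(2,4)$ gives $L_1=\{1,2\}$, and the pattern is attitude controllable. Adding $(3,4)$ gives $L_1=\{1,3\}$, and it is not.

**Example 3.2.** The uncontrollable example of [5] is $\Lambda=\{(1,2),(1,4),(3,4)\}$. It has $h=2$, so it follows every regular path. Hence path following and structural controllability do not imply each other.

## 4 Sparsity and Path Following

Among the sparsest structurally controllable patterns, which have $n$ edges, only Bishop's star follows every regular path. Only the Frenet pattern is attitude controllable, and that is because the path determines its attitude. One more edge gives both properties.

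**Theorem 4.1.** Let $1\le r\le n-2$. A pattern that lifts every $r$-regular path and is attitude controllable has at least $n+1$ edges. The patterns attaining this bound are exactly those with $h\le r+1$ that consist of a tree of parent edges with $|L_k|=2$, together with the edge joining the two vertices of $L_k$. Such patterns exist, and they are structurally controllable.

*Proof.* By Theorem 3.1, $h\le r+1<n$. So $\mathcal G$ is connected and $|L_k|\ge2$. There are $n$ parent edges, and none of them lies inside a layer. By Theorem 3.2, at least $|L_k|-1$ further edges lie inside $L_k$. This gives the bound and the description, whose sufficiency follows from the same two theorems.

For an example, join $1$ and $2$ to each other and to $n+1$, and join every other vertex to $1$ or to $2$. Finally, each vertex of $[n]$ is joined to $L_k$ by solid edges, and $L_k$ is connected. So the criterion of [5] gives structural controllability. ∎

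With positive edge costs, a cheapest structurally controllable pattern is found by a minimum spanning tree computation [5]. Path following changes this.

**Proposition 4.1.** It is NP-hard to find a cheapest structurally controllable pattern that lifts every regular path.

*Proof.* Let $\mathcal H$ be a connected graph on $[n]$ with domination number $D$. Give cost $1$ to the edges of $\mathcal H$ and to all broken edges, and cost $2n$ to the other edges. A pattern is feasible if and only if its solid graph is connected and dominated by $L_1$.

Take a spanning forest of stars of $\mathcal H$ centered at a minimum dominating set. Extend it to a spanning tree of $\mathcal H$, and put broken edges at the centers. This pattern is feasible and costs $n-1+D<2n$. An optimal pattern therefore uses only edges of cost $1$, so it costs at least $n-1+D$. Computing $D$ is NP-hard [10]. ∎

## 5 Conclusion

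The distance layers of the pattern graph decide two properties that structural controllability leaves open. Their number decides which regularity classes of paths can be followed exactly. The first layer with more than one vertex decides whether the attitude can be steered along a nondegenerate path. We have not treated attitude steering along degenerate paths, nongeneric end attitudes, or control matrices that do not span the pattern.

## Appendix: Auxiliary Results

**Lemma A.1.** For $\delta:[n]\to[n]$, let $N_\delta=\{Q\in\mathbb{SO}(n):Q_{im}=0\text{ for }m<\delta(i)\}$.

(a) The defining equations are independent at every point of $N_\delta$.

(b) Suppose $|\{i:\delta(i)\le l\}|\ge l$ for all $l\in[n]$. Then, for each $i$, some $Q\in N_\delta$ has $|Q_{i\delta(i)}|=1$. Moreover, the matrices with $Q_{i\delta(i)}\ne0$ for all $i$ are dense in $N_\delta$.

*Proof.* (a) Write $Q_{im}=\langle e_i,f_m\rangle$. For $m<\delta(i)$, rotate all the axes by $e_i\wedge f_m$. Another constrained entry $Q_{i'm'}$ then changes at the rate $\langle e_i,e_{i'}\rangle\langle f_m,f_{m'}\rangle-Q_{i'm}Q_{im'}$. The last product vanishes, since otherwise $m\ge\delta(i')>m'\ge\delta(i)>m$. So the Jacobian in these directions is the identity.

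(b) Sorting by $\delta$ gives a permutation $\pi\ge\delta$. Exchanging its values at $i$ and $\pi^{-1}(\delta(i))$ preserves this inequality and makes $\pi(i)=\delta(i)$. A signed permutation matrix now proves the first claim.

Let $Z$ be the vector space of all matrices with the prescribed zeros. Apply Gram–Schmidt to the rows in order of decreasing $\delta$. This retracts the matrices of positive determinant in $Z$ onto $N_\delta$. After the retraction, each $Q_{i\delta(i)}^2$ is a rational function on $Z$, and it is not identically zero by the first claim. Density follows. ∎

**Lemma A.2.** Let $\gamma$ be $(h-1)$-regular. For every stage $S$, the space $M_S$ is nonempty, and almost every initial state has a zero-input solution on the whole domain of $\gamma$.

*Proof.* For $S=\emptyset$ we have $A_S=0$. Suppose the claim holds for $S$, and let $j\in\partial S$ be inner. The initial states whose solutions meet $\Sigma_j$ form a smooth image of a manifold of dimension $\dim M_S-n_j+1<\dim M_S$. This is a null set. All other global solutions lift to $M_{S\cup j}$. ∎

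From now on, $J$ denotes a compact interval with nonempty interior. Inputs on $J$ are smooth and vanish near its ends. Following [11], we call a solution *normal* if the derivative of its final state with respect to the input is onto. By the implicit function theorem, the ends of a normal solution can be moved to any nearby states, using inputs that depend smoothly on those states. A concatenation that contains a normal piece is normal.

The next proof uses the saturation method of Jurdjevic and Kupka [12].

**Lemma A.3.** Let $\beta:J\to\mathbb R^N$ be smooth, with $\beta,\dots,\beta^{(N-1)}$ independent everywhere. Then $\dot g=u\,\beta\beta^\top g$ has a normal solution from $I$ to any matrix of positive determinant.

*Proof.* Let $\Phi(t)$ have as rows the Gram–Schmidt orthonormalization of $\beta,\dot\beta,\dots$. Then $\dot\Phi=K\Phi$, where $K$ is skew-symmetric and tridiagonal with $K_{m,m+1}>0$. Write $g^t=\Phi(t)^\top g\,\Phi(t)$.

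For an open interval $J'\subset J$, let $\mathcal R(J')$ be the closure in $\mathbb{GL}^+(N)$ of the set reached from $I$ by inputs supported in $J'$. Let $\Gamma$ consist of those $g$ with $g^t\in\mathcal R(J')$ for all $J'$ and all $t\in J'$. For $g_1,g_2\in\Gamma$ and small $\tau>0$, we have $g_2^{t+\tau}g_1^t\in\mathcal R(J')$. Letting $\tau\to0$ shows that $\Gamma$ is a closed semigroup. Concentrated inputs show that it contains $\exp(\mathbb RE_{11})$.

Suppose that $\Gamma$ contains the upper left block $\mathbb{GL}^+(m)$, with $m<N$. Fix $s>0$ and put $D=\operatorname{diag}(\lambda I_m,I_{N-m})$, where $\lambda=s/(\tau K_{m,m+1}(t))$. Since $\Phi(t+\tau)\Phi(t)^\top=I+\tau K+O(\tau^2)$, as $\tau\to0$ we get
$$(D^{-1})^{t+\tau}D^t\to(I-sE_{m+1,m})^t,\qquad D^{t+\tau}(D^{-1})^t\to(I+sE_{m,m+1})^t.$$
So $\Gamma$ contains both of these shears. By the Lie product formula, it contains $\exp s(E_{m,m+1}-E_{m+1,m})$ for $s\ge0$, which is a full circle. This circle and $\mathbb{GL}^+(m)$ generate $\mathbb{GL}^+(m+1)$, by the singular value decomposition. By induction, the reachable set is dense on every subinterval.

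After left translation, the image of the derivative of the final state is the span of the matrices $g(t)^{-1}\beta(t)\beta(t)^\top g(t)$. The conjugates of a rank one matrix with nonzero trace span all matrices. By density, we can therefore make these matrices form a basis at $N^2$ successive times in the first half of $J$. Normal solutions on that half then reach an open set. Density on the second half steers some point of this set exactly to the target. ∎

For the rest of the Appendix, $\gamma$ is nondegenerate, $k<n$, and $L_k$ induces a connected subgraph. All stages contain $S_0$, and $\sigma_i=+$ on $S_0$. We use the following two properties of a system, each required on every interval $J$.

- **(C)** Any two states are joined by a normal solution.
- **(L)** Every zero-input solution on $J$ shares its initial state with normal solutions whose inputs are arbitrarily small in the supremum norm. The same holds for its final state.

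In the coordinates $\langle e_i,f_m\rangle$, the right side of (5) is a combination of analytic vector fields with coefficients $\kappa_m(t)$ and $u_{ab}(t)$. Hence final states depend analytically on the initial state and on inputs taken from a finite-dimensional space, even though $\gamma$ is only smooth.

We also use a simple observation. *If a product map into a compact Lie group is onto, then the product map with twice as many factors has a regular point in every fiber.* To see this, fix the first half at a regular point, which exists by Sard's theorem, and solve for the second half.

**Lemma A.4.** The system on $M_{S_0}$ satisfies (C) and (L).

*Proof.* Here $\sum_{i\in S_0}A_i=\sum_{m<k}\kappa_mf_m\wedge f_{m+1}$ does not depend on the state. Pull back by its flow. Then $F_{k-1}^\perp$ becomes a fixed space $\mathbb R^N$ with $N=n-k+1$. By (3), $f_k$ becomes a curve $\beta$ with $\beta,\dots,\beta^{(N-1)}$ independent. A state is an oriented orthogonal splitting $\mathbb R^N=\bigoplus_{a\in L_k}V_a$, and it is moved by $\sum u_{ab}P_a\beta\wedge P_b\beta$.

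Use one input $u_{ab}$ only. Then $W=V_a\oplus V_b$ and the other summands stay fixed. Let $\beta_W$ be the projection of $\beta$ to $W$. Its Wronskian is nonzero somewhere in every interval. Otherwise $\beta$ would be orthogonal to a fixed nonzero vector on a smaller interval.

For $y\in V_a$, we have $(P_a\beta\wedge P_b\beta)y\equiv\beta_W\beta_W^\top y$ modulo $V_a$. Therefore $V_a(t)=g(t)V_a(t_0)$, where $\dot g=u_{ab}\beta_W\beta_W^\top g$. By Lemma A.3, any oriented splitting of $W$ with the given dimensions can be reached on any interval. The solution can be taken normal within the manifold of these splittings.

Since $L_k$ is connected, the groups $\mathbb{SO}(T_a\cup T_b)$, acting on the indices of the axes, generate $\mathbb{SO}(N)$. By compactness, some finite product of them covers $\mathbb{SO}(N)$. By the observation above, any required change of frame is a product $g_s\cdots g_1$ of their elements at a regular point of the product map. Realize the factors on successive subintervals, as just described. The inputs can be chosen locally to depend smoothly on $(g_1,\dots,g_s)$, so the whole solution is normal. This proves (C).

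Finally, $M_{S_0}$ is compact, so solutions exist for all inputs. If $u$ gives a normal solution with a given initial or final state, then by analyticity so does $\epsilon u$ for all small $\epsilon\neq0$. This proves (L). ∎

The inputs act only in the layer $L_k$. We control the deeper layers by passing close to the singular sets $\Sigma_j$.

**Lemma A.5.** Let $j\in\partial S$ be inner, put $d=d(j)$, and let $h_j$ be the number of layers that meet $T_j$. At any time $\tau$ there is a state $\xi^*\in\Sigma_j$ with the following property. Along the zero-input solution through $\xi^*$, let $\dot U=A_SU$ with $U(\tau)=I$, and put $z=U^\top z_j\in V_j(\tau)$. Then $z(\tau)=0$, $\dot z(\tau)=w_j(\tau)$, and $\dot z(\tau),\dots,z^{(h_j)}(\tau)$ are independent.

*Proof.* Let $\delta(i)=d(i)+1$ for $i\in T_j$, and $\delta(i)=d(i)$ otherwise. Since $h\le n-1$, we have $\delta\le n$. The hypothesis of Lemma A.1(b) holds for the following reasons.

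- For $l<k$, it holds because $T_j$ misses $S_0$.
- For $l=k$, it holds because $T_j$ contains at most one vertex of $L_k$.
- For $l>k$, it holds because at least $l$ vertices have $d(i)\le l-1$.

Take a matrix in $N_\delta$ with all $Q_{i\delta(i)}\ne0$. Reverse axes to match $\sigma$, using a leaf to restore the orientation. This gives $\xi^*\in\Sigma_j$. At $\xi^*$ the vectors $P_jf_{d+1},\dots,P_jf_{d+h_j}$ are independent by triangularity.

Put $\phi_m=U^\top P_jf_m$, so that $\phi_{d-1}=0$ and $\phi_d=z$. By (6) and (3), $\dot\phi_m=U^\top P_j\dot f_m+\lambda_mz$ for smooth scalar functions $\lambda_m$. Hence $\dot z(\tau)=w_j(\tau)$. Moreover, $z^{(l)}$ equals $\kappa_d\cdots\kappa_{d+l-1}\phi_{d+l}$ plus a combination of $\phi_d,\dots,\phi_{d+l-1}$. Independence follows. ∎

Let $M'=M_S\setminus\Sigma_j$ and $\nu=n_j-1$. Let $\mathcal P\to M'$ be the principal $\mathbb{SO}(\nu)$-bundle of oriented orthonormal frames of $V_j\cap z_j^\perp$. These frames move by $A_S+A_j$, and $M_{S\cup j}$ is a quotient of $\mathcal P$. After frames are fixed over its ends, a solution in $M'$ has a *transport* in $\mathbb{SO}(\nu)$.

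**Lemma A.6.** Suppose that $\nu\ge2$ and that $M'$ satisfies (C). Let $J$, two states $\xi_0,\xi_1\in M'$, and $\epsilon>0$ be given. Then there are an orthogonal matrix $g$ and a smooth family of normal solutions from $\xi_0$ to $\xi_1$, indexed by the unit vectors $y\in\mathbb R^\nu$, whose transports are within $\epsilon$ of $gH_y$.

*Proof.* Take $\tau$ interior to $J$ and $\xi^*$ from Lemma A.5. Put $V=V_j(\tau)$ and $v=w_j(\tau)\neq0$.

For small $\eta\in V$, rotate $\xi^*$ by $\exp(\eta\wedge f_d(\tau))$. This rotation fixes $F_{d-1}$, and it fixes each $V_c$ with $c\in S\cup\partial S$ and $d(c)>d$. So the new state is in $M_S$. Along its zero-input solution, let $\dot U_\eta=A_SU_\eta$ with $U_\eta(\tau)=\exp(\eta\wedge f_d(\tau))$. Put $z=U_\eta^\top z_j$ and $w=U_\eta^\top w_j$, both of which lie in $V$.

At $(t,\eta)=(\tau,0)$ we have $z=0$, $\partial_\eta z=I$ and $\partial_tz=w=v$. Restrict to $0\ne\eta\perp v$, and write $s=t-\tau$ and $\rho=|\eta+sv|$. Taylor's formula gives $z=\eta+sv+O(\rho^2)$ and $w=v+O(\rho)$. Thus the solution avoids $\Sigma_j$ for small $s$ and $\eta$, and
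$$\frac{z\wedge w}{|z|^2}=\frac{\eta\wedge v}{|\eta|^2+s^2|v|^2}+O(1)\tag{8}$$
uniformly.

Frames in $\mathcal P$ move by $U_\eta\Theta$, where $\dot\Theta=|z|^{-2}(z\wedge w)\Theta$. On $|s|\le\theta$, the main term of (8) produces a rotation in the plane of $\eta$ and $v$ through the angle $2\arctan(\theta|v|/|\eta|)$. For $|\eta|\le\theta^2$, the propagator of $\Theta$ over this interval is therefore within $O(\theta)$ of the half turn in that plane. On $V\cap v^\perp$, the half turn is the reflection along $\eta$.

Fix a small $\theta$. As $\eta\to0$, the states at times $\tau\pm\theta$ converge to two states $\xi^\pm\in M'$. By (C), join $\xi_0$ to $\xi^-$ and $\xi^+$ to $\xi_1$ by normal solutions. For small $\eta$, these extend to smooth families that match the perturbed states.

Transport along these two pieces, followed by $U_\eta^\top$, gives isometries $\iota_\eta^\pm$ from $\mathbb R^\nu$ onto $V\cap z(\tau\pm\theta,\eta)^\perp$. The total transport is $(\iota_\eta^+)^\top\Theta\,\iota_\eta^-$, where $\Theta$ now denotes the propagator above. As $\eta\to0$, the maps $\iota^\pm_\eta$ converge to isometries whose images are within $O(\theta)$ of $V\cap v^\perp$. So, for small $\eta$, they are within $O(\theta)$ of fixed isometries $g^\pm$ onto $V\cap v^\perp$. The constants do not depend on the connecting solutions.

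Set $\eta=\epsilon'g^-y$. The transport is then $(g^+)^\top g^-H_y+O(\theta)$. Choose $\theta$ small first, and then $\epsilon'$. ∎

**Lemma A.7.** The system on $M_{S^*}$ satisfies (C) and (L).

*Proof.* Start from Lemma A.4 and add the remaining inner vertices one at a time, parents first. Add all those with $n_j\ge3$ before those with $n_j=2$. Suppose that $M_S$ satisfies (C) and (L), and let $j$ be the next vertex.

*Step 1: $M'$ satisfies (C) and (L).* Property (L) passes to open subsets. Let $\xi_0,\xi_1\in M'$. By (L), on a short initial interval, normal solutions in $M'$ lead from $\xi_0$ to all points of an open set $O_0$. Likewise, on a short final interval, they lead to $\xi_1$ from all points of an open set $O_1$.

By (C) on $M_S$, some input on the middle interval takes a point of $O_0$ into $O_1$. For this input, the initial states whose solutions meet $\Sigma_j$ form a null set, as in Lemma A.2. A small change of the point in $O_0$ therefore gives (C) on $M'$.

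If $n_j=2$, then $M_{S\cup j}=M'$ and we are done. Otherwise $\nu\ge2$, and it suffices to prove (C) and (L) on $\mathcal P$.

*Step 2: $\mathcal P$ satisfies (C).* Every element of $\mathbb{SO}(\nu)$ is a product of $2\nu$ reflections. So the map
$$\Psi(y_1,\dots,y_{4\nu})=H_{y_{4\nu}}\cdots H_{y_1}$$
has a regular point in every fiber. Finitely many local sections and Brouwer's theorem give an $\epsilon_0\in(0,1)$ such that every continuous map into $\mathbb{SO}(\nu)$ within $\epsilon_0$ of $\Psi$ is onto.

Fix two states of $M'$. Divide $J$ into $4\nu$ parts, choose any intermediate states, and apply Lemma A.6 on each part with $\epsilon=\epsilon_0/(4\nu)$. Since $H_yg=gH_{g^\top y}$, after a fixed orthogonal change of each $y_l$ the total transport is within $\epsilon_0$ of $g\Psi$ for a fixed $g$. Necessarily $g\in\mathbb{SO}(\nu)$, so the total transport is onto. Hence any two points of $\mathcal P$ can be joined on any interval.

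By Sard's theorem, the total transport has a regular point. The corresponding solution is normal in $M'$, and the parameters $y_l$ supply all fiber directions. So it is normal in $\mathcal P$. Following it by a suitable second solution gives (C).

*Step 3: $\mathcal P$ satisfies (L).* Split $J$ into consecutive intervals $J'$ and $J''$. By Step 2, there is a finite-dimensional space $\mathcal U$ of inputs on $J''$ such that some solution in $\mathcal P$ has its input in $\mathcal U$ and is normal using variations in $\mathcal U$ alone. Let $\mathcal D\subset M'\times\mathcal U$ be the open set of pairs of an initial state and an input whose solution exists in $M'$ on $J''$.

We claim that $\mathcal D$ is connected. The corresponding set for $S_0$ is $M_{S_0}\times\mathcal U$, which is connected. Adding a vertex $i$ first removes the pairs whose solutions meet $\Sigma_i$. These form a closed set, which is the smooth image of a manifold of dimension $n_i-1$ less than that of the ambient set. Here $n_i-1\ge2$ by our choice of order, so a generic curve misses this image and the complement is connected. Passing to a bundle with connected fibers also preserves connectedness. This proves the claim.

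By equivariance, normality in $\mathcal P$ depends only on the pair in $\mathcal D$. By analyticity and the claim, it holds on a dense subset of $\mathcal D$.

Now take a zero-input solution on $J$. By (L) on $M'$, small inputs on $J'$ reach an open set $O\subset M'$ close to this solution. By density, some state in $O$ and some arbitrarily small $u\in\mathcal U$ give a solution on $J''$ that is normal in $\mathcal P$. Concatenation proves (L) for initial states. The same argument with time reversed proves it for final states. ∎

**Lemma A.8.** Let $j\notin S_0$ be inner, and let $\tau$ be an interior time. Near $\tau$ there is a lift with the following properties. It uses only parent edges and has the signs $\sigma$ before $\tau$. The function $x_i$ has a simple zero at $\tau$ for each inner $i\in T_j$, and does not vanish for the other inner $i$.

*Proof.* Apply Lemma A.5 with $S=S^*\setminus T_j$, and write $z=(t-\tau)\zeta$ with $\zeta$ smooth. A primitive of $\zeta$ is an $h_j$-regular path in $V_j(\tau)$ near $\tau$.

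Apply Lemma A.2 to this path and to the tree $T_j$ with a broken edge at $j$. We obtain a lift $(\tilde e_i)_{i\in T_j}$ with $\tilde e_j=\pm\zeta/|\zeta|$. By Lemma 2.2(c) and (3), its rate $\omega_{qc}$ is nonzero on the parent edge of every inner $c\ne j$.

Put $e_i=U\tilde e_i$ for $i\in T_j$, and take the other axes from the solution in $M_S$. Then $z_j$ is parallel to $e_j$. By (6), the only rotation between $T_j$ and its complement is along the parent edge of $j$. The rates inside $T_j$ are those of $\tilde e$, and the rates outside $T_j$ are on parent edges as in Lemma 2.2(b). Also, $e_i\perp f_1$ whenever $d(i)\ge2$. So this is a lift that uses only parent edges.

We have $x_j=\pm(t-\tau)|\zeta|$. The identity $\kappa_{d(q)}x_c=\omega_{qc}x_q$ passes this simple zero to every inner descendant of $j$. The other inner $x_i$ are nonzero by (4). Finally, reverse axes to obtain the signs $\sigma$ before $\tau$, using a leaf to fix the orientation. ∎
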